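# Latency of Agentic Systems: Hierarchy Costs a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much waiting a hierarchical architecture adds when an agent executes a computation graph of $N$ asynchronous jobs with known durations. For every fixed context size $C\ge3$, the slowdown relative to the critical path has a sharp threshold at 2. Any slowdown above 2 is achievable with polynomial work. Any fixed slowdown strictly between 1 and 2 requires work $2^{N^{2^{-\Theta(C)}}}$, which is tight for large $C$, so a context of size $\Theta(\log\log N)$ is necessary and sufficient to keep the work polynomial. By comparison, a flat agent has slowdown $\Theta(\log N)$, and an agent with references to pending results has slowdown 1. The lower bound holds for every synchronization network of bounded treewidth, with arbitrary parallelism and recomputation. We also show that the worst-case slowdown of series-parallel extensions lies between 3 and 4. This proves Salamon's bounded slowdown conjecture and refutes the 4/3 conjecture of Salamon and Galpin.

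## 1 Introduction

Agentic systems spend time waiting for tools and sub-agents. Many organize this waiting hierarchically: a task launches sub-tasks, collects their results and reports to its parent. Others use futures, which let any task wait for any pending result (Blelloch and Reid-Miller, 1997; Feng et al., 2026).

Viriyasuthee (2026) classifies such architectures with the Quest Graph. A finite-context language model (LM) is a finite automaton. The hierarchical Finite Quest Decision Processes (FQDP and NFQDP) are pushdown automata. The reference-augmented process (RQDP) is Turing complete. That paper motivates the classification with a pipeline of asynchronous processes, in which a more expressive controller waits less. Its analysis then counts operations, so the question about waiting remains open. Related analyses measure context, memory traffic and the number of calls (Pippenger, 1981; Yang et al., 2026; Zhao et al., 2026).

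A special case has been studied in parallel computing. Van Gemund (1997) conjectured that every task graph can be made series-parallel with slowdown at most 2, without knowing the durations. Salamon and Galpin (2009) disproved this. For known durations, Salamon (2001) conjectured that the slowdown is bounded. Salamon and Galpin conjectured the bound 4/3 and verified it for up to six jobs. To our knowledge, no constant bound has been proved.

In this work, we answer the waiting question for hierarchical agents that may run sub-quests in parallel and recompute results. Each level of the classification has its own slowdown (Table 1). For hierarchies the answer is 2, and enlarging the context by a constant does not change it.

| Agentic system | Synchronization | Slowdown with fixed context | Context for a fixed slowdown in $(1,2)$ |
|---|---|---|---|
| Quest Graph, RQDP | References to pending events | $1$ | $O(1)$ |
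| FQDP, NFQDP | Through parents and children | $2$ | $\Theta(\log\log N)$ |
| LM | Batches | $\Theta(\log N)$ | $\Omega(\log N)$ |

*Table 1: Worst-case bounds for $N$ jobs and polynomial work. The entry 2 is an infimum, and it is the same for every context $C\ge3$.*

## 2 Asynchronous Computation Graphs

### 2.1 Definitions and Mechanics

A ***computation graph*** is a directed acyclic graph of $N$ jobs. Each job $Y$ has a positive integer duration $d(Y)$, and its predecessors are its dependencies. The ***critical path*** is the largest total duration of a path.

An agent executes the graph by building a ***plan***. This is a finite acyclic directed multigraph whose vertices are called ***events***. Each arc is either a ***signal***, of duration 0, or a ***run*** of a job $Y$, of duration $d(Y)$. An arc starts when its tail occurs. An event occurs when all its incoming arcs have finished.

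Write $q\preceq p$ if there is a directed path, possibly trivial, from $q$ to $p$. A job ***precedes*** an event $p$ if one of its runs has a head $q\preceq p$. A plan must satisfy two conditions:

1. Every dependency of $Y$ precedes the tail of every run of $Y$.
2. Some final event is preceded by every job.

The time $T(p)$ of an event is the largest duration of a path ending at $p$. The ***latency*** is $\max_pT(p)$, and the ***slowdown*** is the latency divided by the critical path. The ***work*** $W$ is the number of runs. A plan is ***without recomputation*** if $W=N$.

The model isolates the cost of synchronization. Building the plan takes no time, arbitrarily many jobs may run at once, and finished results are freely available. The agent may use the durations to design the plan. The ordering must be enforced by the plan itself, so we exclude clocks, polling and waiting for the first of several results.

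Our lower bounds use the graph $I_n$. It has a job $[a,b]$ of duration $b-a$ for all integers $0\le a<b\le n$, and $[a',b']$ depends on $[a,b]$ whenever $b\le a'$. Thus $N=n(n+1)/2$ and the critical path is $n$. The jobs are the edges of Viriyasuthee's Maximum-Dependency Computation Graph on $n+1$ nodes, with delays proportional to their lengths.

### 2.2 References and Language Models

An agent that can retrieve any event by reference can copy the computation graph into its plan, one arc at a time. Its slowdown is 1.

At the other extreme, an LM has $C$ slots and no stack. We let each slot track one pending ***batch***, which is a set of runs with a common head. A slot can be reused once its batch has finished. Formally, a ***flat plan*** partitions its runs into batches arranged in $C$ sequences. In each sequence, the head of a batch has a path to every tail of the next batch.

**Theorem 1.** *Every computation graph has a flat plan with one slot, no recomputation and slowdown $O(\log N)$. Every flat plan for $I_n$ with $C$ slots has slowdown at least $(\ln n-1)/C$.*

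The proof is in Appendix C. It resembles the argument of Augustine et al. (2006) for packing with precedence constraints.

## 3 Hierarchical Plans

A plan has ***context*** $C$ if there is a rooted tree of ***quests***, each holding at most $C$ events, such that:

1. Both ends of every arc are held by a common quest.
2. The quests holding any given event form a connected subtree.

Equivalently, the underlying undirected graph has treewidth less than $C$.

To relate this to the FQDP and NFQDP, let each goal and response pass along a bounded number of events. A quest with a local context of $C$ nodes then handles $O(C)$ events. An event can travel between two quests only through the quests between them. Hence every plan built in this way has context $O(C)$, even if the agent can also retrieve finished results. An agent that blocks on results is a special case: it holds one extra event that stands for the present. Conversely, a depth-first traversal of the tree builds the plan.

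A ***fork-join plan*** is built from single arcs by two-terminal series and parallel composition. Such plans have context 3.

**Theorem 2.** *Every computation graph has the following plans.*

*(a) For each power of two $k\ge2$, a plan with context $k+1$, no recomputation and slowdown at most $2+4/k$. For $k=2$ it is a fork-join plan.*

*(b) For each $\varepsilon>0$, a fork-join plan with slowdown at most $2+\varepsilon$ and work $N^{O_\varepsilon(1)}$.*

*Proof Sketch.* Start from the ideal schedule and subdivide its time axis recursively. A job that crosses a major division point is confined to the longer of its two sides. Doubling all times makes room for it. The other end of the job is handled by a finer grid in (a), and by an unbalanced subdivision with recomputation in (b). Appendix B gives the full proof. ∎

The case $k=2$ uses the familiar fact that an interval contains a dyadic interval of at least a quarter of its length (see Bender et al., 2013).

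## 4 Slowdown Below Two

Our main theorem shows that the doubling is unavoidable.

**Theorem 3.** *Let $0<\delta\le1/2$ and $\gamma=(\delta/100)^{16C+2}$. Every plan for $I_n$ with context $C$ and slowdown at most $2-2\delta$ has work satisfying*
$$\log_2W\ge\tfrac12(\delta n)^{\gamma}-1.$$

*Proof Sketch.* Suppose a plan takes about $\rho<2$ units of time per unit of the ideal schedule. A job of length $\ell$ must fit into a period of length about $\rho\ell<2\ell$, so it is running at the midpoint of that period. A path through this job therefore jumps over every event that occurs near the midpoint. Using jobs at a few different scales, we can avoid any $O(C)$ events.

Bounded treewidth provides separators that repeatedly halve the number of runs in a region. The jumps let us evade them for more than $\log_2W$ rounds, which is impossible. The plan must therefore be slightly slower than $\rho$, and we repeat the argument at the larger rate. Appendix A gives the full proof. ∎

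### 4.1 Complexity Analysis

The dependence on $C$ in Theorem 3 has the right form.

**Theorem 4.** *For every $\varepsilon>0$, every computation graph has plans with slowdown at most $1+\varepsilon$ and*

*(a) context $O_\varepsilon(\log\log N)$ and no recomputation;*

*(b) context $O_\varepsilon(\log K)$ and $\log_2W=O_\varepsilon(KN^{1/K}\log N)$, for any integer $K\ge2$.*

The proof is in Appendix B.

**Corollary 5.** *In the worst case over graphs with $N$ jobs, the following hold.*

1. *For each fixed $C\ge3$, the infimum of the slowdowns achievable with polynomial work is exactly 2.*
2. *For each fixed slowdown $\sigma\in(1,2)$, the least context that permits polynomial work is $\Theta(\log\log N)$.*
3. *For each such $\sigma$ there are constants $C_0,c_0>0$ such that, for large $N$ and $C_0\le C\le c_0\log\log N$, the least work is $2^{N^{2^{-\Theta(C)}}}$.*

*Proof.* Apply Theorem 3 with $n=\Theta(\sqrt N)$, padding with independent unit jobs. It gives
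$$\log\log W\ge2^{-O(C)}\log N-O(1),$$
which implies all three lower bounds. The upper bounds are Theorem 2(b), Theorem 4(a), and Theorem 4(b) with $K=2^{\Theta(C)}$. For small $c_0$ we have $K\le\sqrt{\log N}$, so the last bound gives $\log_2W\le N^{2/K}$. ∎

## 5 Series-Parallel Extensions

A fork-join plan without recomputation orders the jobs by a series-parallel extension of the dependency order. Every such extension arises in this way. This is the setting of Salamon and Galpin (2009).

**Theorem 6.** *Every computation graph has a series-parallel extension with slowdown at most 4, computable in polynomial time. Every series-parallel extension of $I_n$ has slowdown at least $3-o(1)$.*

The upper bound is Theorem 2(a), and the lower bound is proved in Appendix D. Thus the slowdown is bounded, but not by 4/3. Salamon and Galpin also suggested that finding the best extension might be exp-APX-hard. Theorem 6 gives a 4-approximation.

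## 6 Conclusion

We determined the waiting time of three architectures:

1. Flat agents lose a logarithmic factor.
2. Hierarchical agents lose a factor of 2. Doing better requires either a growing context or $2^{N^{\Omega(1)}}$ work.
3. Agents with references to pending events lose nothing.

The hierarchical upper bounds rely on known durations and free access to finished results. The lower bounds hold despite both advantages. We have not determined the exact constant between 3 and 4 in Theorem 6.

## 7 Declaration of LM Usage

This manuscript and its proofs were produced by a language model.

## A Latency Lower Bound for Hierarchical Plans

Fix a plan for $I_n$ with context $C$ and work $W$. Set
$$k=4C,\qquad\beta=100/\delta,\qquad\eta=\beta^{-(2k+1)},\qquad J=\lfloor\log_2W\rfloor+1,\qquad M=17J/\eta.$$
Note that $\gamma=\eta^2$.

### A.1 States and Separators

A ***state*** is a pair $(p,x)$, with $x\in\{0,\dots,n\}$, such that every job $[a,b]$ with $b\le x$ precedes the event $p$. If $(p,x)$ is a state, so is $(p,y)$ for $0\le y\le x$. The definition of a plan gives:

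**(R)** If $(p,x)$ is a state and $0\le y<x$, then some run of $[y,x]$ has a head $q'\preceq p$ and a tail $q$ for which $(q,y)$ is a state.

We say that ***$P(\sigma,c)$ holds*** if, for every state $(p,x)$ and integer $0\le y\le x$, there is a state $(q,y)$ with $q\preceq p$ and
$$T(p)-T(q)\ge\sigma(x-y)-c.$$
By (R), $P(1,1)$ holds. We will increase $\sigma$ in steps of $\eta$.

We use the following standard fact (Robertson and Seymour, 1986). In a vertex-weighted graph of treewidth less than $C$, one can remove at most $C$ vertices so that each remaining component has at most half the total weight. Below, connectivity refers to the underlying undirected graph, and $\partial U$ is the set of events outside $U$ adjacent to $U$. The ***weight*** of $U$ is the number of runs with tails in $U$.

**Lemma 7.** *Let $U$ be connected, with $|\partial U|\le k$. There is $S\subseteq U$, with $|S|\le2C$, such that every component $U'$ of $U\setminus S$ has $|\partial U'|\le k$ and at most half the weight of $U$.*

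*Proof.* In the graph induced on $U\cup\partial U$, choose a separator $S_1$ that halves the weight of $U$. Choose a separator $S_2$ that halves the set $\partial U$. Put $S=(S_1\cup S_2)\cap U$. The weight bound follows from the choice of $S_1$.

The members of $\partial U'$ outside $S_1\cup S_2$ belong to $\partial U$. After $S_2$ is removed, they lie in the same component as $U'$. There are therefore at most $2C$ of them, and $|\partial U'|\le4C$. ∎

### A.2 Escaping a Small Set

In this subsection and the next, assume $P(\sigma,c)$ with $1\le\sigma\le2-\delta$ and $c\ge1$. Put $L_0=(k+3)c/\eta$ and fix an integer $y_0\ge0$.

A state $(h,x)$ with $x\ge y_0$ is ***$\rho$-tight*** if every state $(q,y)$ with $q\preceq h$ and $y_0\le y\le x$ satisfies
$$T(h)-T(q)\le\rho(x-y).$$
To ***tighten*** a state $(p,y)$ at rate $\rho$, choose a state $(h,x)$ that minimizes $T(h)-\rho x$ subject to $h\preceq p$ and $y_0\le x\le y$. The result is $\rho$-tight.

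Relative to an event $h$, the ***age*** of $q$ is $A(q)=T(h)-T(q)$.

**Lemma 8.** *Let $\sigma\le\rho\le\sigma+2\eta$, and let $(h,x)$ be $\rho$-tight. Suppose $L\ge L_0$ and $x-y_0\ge4L$. Let $Z$ be a set of at most $k$ events, none with age in $[0,L_0]\cup(L,8L]$. Then there is a state $(p,y)$ with $x-4L\le y\le x$ and $A(p)>L$, together with a directed path from $p$ to $h$ that avoids $Z$.*

*Proof.* Note that $1\le\rho\le2-\delta/2$. We build the path backward from $h$, so ages along it never decrease. A state $(p,x-\lambda)$ has ***depth*** $\lambda$ and ***lag*** $\rho\lambda-A(p)$. The initial state has depth and lag 0. We use two moves.

- A ***walk*** from depth $\lambda$ to depth $\lambda'$ applies $P(\sigma,c)$. It increases the lag by at most $2\eta(\lambda'-\lambda)+c$.
- A ***jump*** of length $\ell$ from depth $\lambda$ applies (R). It passes through a run of $[x-\lambda-\ell,\,x-\lambda]$ and ends at the tail of that run.

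Consider a jump made with lag $e$, through a run with head $q'$ and tail $q$. We have $A(q')\ge\rho\lambda-e$ and $A(q)\ge A(q')+\ell$. Tightness gives $A(q)\le\rho(\lambda+\ell)$. Hence
$$A(q')\le\rho\lambda+(\rho-1)\ell,\qquad A(q)\ge\rho\lambda+\ell-e.\tag{1}$$
No event on the entire path has age strictly between $A(q')$ and $A(q)$. The jump increases the lag by at most $\ell$.

*Grouping the obstacles.* We construct a list of pairs $(t,r)$, each representing the interval $[t-r,t+r]$. Start with an empty list and a counter $\nu=0$. Process the ages $d\in(L_0,L]$ of members of $Z$ in increasing order, as follows.

1. Increase $\nu$ by one and set $r=\beta^\nu\eta d$.
2. While the list has a last pair $(t',r')$ with $d-t'<\beta r/2$, delete that pair, increase $\nu$ by one and replace $r$ by $\beta r$.
3. Append $(d,r)$.

At a deletion we have $r'\le r$, so $(d-t')+r'\le\beta r$. The enlarged interval therefore contains the deleted one. Each pair is appended once and deleted at most once, so $\nu\le2k$. The final intervals $(t_i,r_i)$ cover all the processed ages and satisfy
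$$\beta\eta t_i\le r_i\le t_i/\beta,\qquad r_{i+1}\ge\beta r_i,\qquad t_{i+1}-t_i\ge\beta r_{i+1}/2.\tag{2}$$
Also $L_0<t_i\le L$, so $r_i\ge\beta$.

*Placing the jumps.* Put
$$\ell_i=\lceil8r_i/\delta\rceil\le0.09\,\beta r_i,\qquad\lambda_i=\lfloor t_i/\rho-\ell_i/2\rfloor.$$
By (2), we have $\lambda_i\ge0$ and $\lambda_i+\ell_i\le2L$. Moreover,
$$\lambda_{i+1}-\lambda_i-\ell_i\ge\beta r_{i+1}/4-0.09\,\beta r_{i+1}-1>0.$$
So for each $i$ in turn, we can walk to depth $\lambda_i$ and make a jump of length $\ell_i$.

Let $e$ be the lag just before jump $i$. Using (2), $\lambda_i\le t_i$ and $kc+2\le\eta L_0\le\eta t_i$, we get
$$e+2\le2\eta\lambda_i+kc+2+\sum_{j<i}\ell_j\le3\eta t_i+0.1\,r_i\le r_i.$$
We also have $(1-\rho/2)\ell_i\ge2r_i$. Substituting $\lambda_i$ into (1) gives
$$A(q')\le t_i-2r_i,\qquad A(q)>t_i+2r_i-e-2\ge t_i+r_i.$$
Thus no event on the path has age in $[t_i-r_i,t_i+r_i]$.

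Finish with a jump of length $\lfloor L\rfloor+1$. The final state has age greater than $L$ and depth at most $4L$. By tightness, every age on the path lies in $[0,8L]$. Each member of $Z$ with age in that range belongs to one of the skipped intervals, so the path avoids $Z$. ∎

### A.3 Raising the Rate

The next argument is a pursuit in the style of Seymour and Thomas (1993). Put $R=L_0M^{6C+1}$.

**Lemma 9.** *Every $(\sigma+\eta)$-tight state $(h_0,x_0)$ has $x_0-y_0<(J+1)R$.*

*Proof.* Suppose otherwise, and put $\rho_j=\sigma+\eta+j\eta/J$. For $j=0,\dots,J$, we construct a state $(h_j,x_j)$ and a connected set $U_j\ni h_j$ such that:

1. The state is $\rho_j$-tight, and $x_j\ge x_0-jR$.
2. The set $U_j$ has weight at most $W/2^j$, and $|\partial U_j|\le k$.
3. No member of $\partial U_j$ has time in $[T(h_j)-L_0,\,T(h_j)]$.

For $j=0$, take the component of the plan that contains $h_0$.

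Given stage $j<J$, measure ages relative to $h_j$. Let $S$ be the set provided by Lemma 7 for $U_j$. The set $S\cup\partial U_j$ has at most $6C$ members. Hence for some $L=L_0M^i$ with $0\le i\le6C$, none of them has age in $(L,ML]$.

Since $x_j-y_0\ge R\ge4L$, Lemma 8 applies with $Z=\partial U_j$. It gives a state $(p,y)$. Tighten this state at rate $\rho_{j+1}$ to obtain $(h_{j+1},x_{j+1})$, and put $D=x_j-x_{j+1}$.

Minimality in the tightening, together with $T(p)\le T(h_j)$ and $y\ge x_j-4L$, gives the first inequality below. Tightness of $(h_j,x_j)$ gives the second:
$$\rho_{j+1}(D-4L)\le A(h_{j+1})\le\rho_jD.$$
It follows that $D\le8JL/\eta\le R$, which proves property 1. It also follows that
$$L<A(p)\le A(h_{j+1}),\qquad A(h_{j+1})+L_0\le17JL/\eta=ML.\tag{3}$$

By (3), a directed path from $h_{j+1}$ to $p$ avoids $S\cup\partial U_j$. The path from $p$ to $h_j$ avoids $\partial U_j$. Therefore $h_{j+1}\in U_j\setminus S$. Let $U_{j+1}$ be its component in $U_j\setminus S$. Lemma 7 gives property 2. Since $\partial U_{j+1}\subseteq S\cup\partial U_j$, (3) gives property 3.

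At stage $J$, we still have $x_J-y_0\ge1$. Apply (R) to the job $[x_J-1,x_J]$. By tightness, the tail $q$ of the resulting run satisfies $T(h_J)-T(q)\le2\le L_0$. Property 3 shows that a directed path from $q$ to $h_J$ avoids $\partial U_J$, so $q\in U_J$. But $U_J$ has weight at most $W/2^J<1$, a contradiction. ∎

**Lemma 10.** *If $1\le\sigma\le2-\delta$ and $c\ge1$, then $P(\sigma,c)$ implies $P(\sigma+\eta,\,M^{6C+3}c)$.*

*Proof.* Take a state $(p,x)$ and an integer $0\le y_0\le x$. Tighten the state at rate $\sigma+\eta$ to obtain $(h_0,x_0)$. Then $(h_0,y_0)$ is a state. Minimality and Lemma 9 give
$$T(p)-T(h_0)\ge(\sigma+\eta)(x-x_0)\ge(\sigma+\eta)(x-y_0)-2(J+1)R.$$
Finally, $2(J+1)(k+3)/\eta\le M^2$, so $2(J+1)R\le M^{6C+3}c$. ∎

*Proof of Theorem 3.* Start from $P(1,1)$ and apply Lemma 10 until $\sigma>2-\delta$. This takes at most $1/\eta$ applications. Applying the result to the final event shows that the latency is at least
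$$(2-\delta)n-M^{(6C+3)/\eta}.$$
The latency is at most $(2-2\delta)n$, so $\delta n\le M^{(6C+3)/\eta}$.

We have $M\le(2J)^{\log_2(17/\eta)}$. Both $6C+3$ and $\log_2(17/\eta)$ are at most $\eta^{-1/2}$. Therefore $\delta n\le(2J)^{1/\eta^2}$, that is, $2J\ge(\delta n)^\gamma$. The theorem follows because $\log_2W\ge J-1$. ∎

## B Latency Upper Bounds for Hierarchical Plans

### B.1 Windows

Let $n$ be the critical path. Let $[s_Y,e_Y]\subseteq[0,n]$ be the interval that job $Y$ occupies when every job starts as early as possible.

A ***window*** for $Y$ is a subinterval $[a_Y,b_Y]$ of positive length. If $Y$ depends on $X$, then $b_X\le a_Y$. A ***timetable*** is a nondecreasing function $\mu$ with $\mu(0)=0$ and $\mu(b_Y)-\mu(a_Y)\ge d(Y)$ for every $Y$.

Suppose the windows have integer endpoints in $[0,2^m]$, with $m\ge1$. The ***window plan*** has events $z_0,\dots,z_{2^m}$, signals $z_x\to z_{x+1}$, and one run of each $Y$ from $z_{a_Y}$ to $z_{b_Y}$. It is a plan without recomputation, and its latency is at most $\mu(n)$.

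A ***dyadic interval*** has the form $[i2^j,(i+1)2^j]$. For a dyadic interval $D=[u,v]\subseteq[0,2^m]$ of length at least 2, let $t$ be its midpoint. Let $X_D$ consist of $u,t,v$ and all points of $D$ that are endpoints of a window whose interior contains $u$, $t$ or $v$.

**Lemma 11.** *The window plan has context $\max_D|X_D|$.*

*Proof.* Use the tree of dyadic intervals, and let $D$ hold $z_x$ for $x\in X_D$. Consecutive points are held by a common leaf. A window of length at least 2 has in its interior the midpoint of the smallest dyadic interval containing it. That interval holds both its ends.

Fix $0<x<2^m$, and let $D_x$ be the interval with midpoint $x$. The point $x$ is held by $D_x$ and by all descendants that contain $x$. These intervals form a connected subtree.

Any other interval $D$ holding $x$ is a proper ancestor of $D_x$. Then a window with endpoint $x$ has $u$, $t$ or $v$ in its interior. That window also has in its interior an endpoint of the child of $D$ containing $x$. So this child holds $x$ as well, which proves connectivity. The points $0$ and $2^m$ are held along paths from the root. ∎

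Except in Theorem 2(a), we first rescale the durations to make the critical path $N/\varepsilon$, and round them up to integers. A path gains at most $N$. At the cost of a factor $1+\varepsilon$, we may thus assume $n=O(N/\varepsilon)$. It suffices to prove each bound with $O(\varepsilon)$ in place of $\varepsilon$, for $\varepsilon\le1/4$.

### B.2 Proof of Theorem 2(a)

Let $t$ be the midpoint of the smallest dyadic interval containing $[s_Y,e_Y]$. Then $s_Y<t<e_Y$. Take the longer of $[s_Y,t]$ and $[t,e_Y]$, and call its length $L\ge d(Y)/2$. It lies in a dyadic interval $D'$ with endpoint $t$ and $|D'|/2<L\le|D'|$.

Keeping the endpoint $t$, round the length down to a multiple $j|D'|/k$. Use the result as the window. Since $j\ge k/2$, its length is at least $L/(1+2/k)$. Thus $\mu(x)=(2+4/k)x$ is a timetable. Rescale the axis by a power of two to make all endpoints integers.

Suppose the interior of this window contains a multiple of $|D|/2$, for a dyadic interval $D$. Then $|D'|\ge|D|$, so the window's endpoints are multiples of $|D|/k$. Hence $|X_D|\le k+1$, and Lemma 11 applies.

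For $k=2$, every window is itself dyadic, so the window plan is a fork-join plan. It places $X$ before $Y$ exactly when $b_X\le a_Y$. This order is computable in polynomial time. ∎

### B.3 Proof of Theorem 2(b)

Put $k=\lceil1/\varepsilon\rceil$. Define a tree of ***cells*** with root $[0,n]$. A cell $Q=[u,v]$ splits at $t=v-|Q|/k$ into $Q_L=[u,t]$ and $Q_R=[t,v]$.

*Windows.* For a job $Y$, let $t$ be the split point of the smallest cell containing $[s_Y,e_Y]$. If $t-s_Y\ge e_Y-t$, select $[s_Y,t]$. Otherwise select the largest cell of the form $[t,t']$ with $t'\le e_Y$. In both cases the selected interval is a suffix of a cell, and its length is at least $(1-1/k)\,d(Y)/2$.

The ***home*** of $Y$ is the smallest cell $Q=[u,v]$ having this suffix. The suffix starts in $Q_L$, so its length is at least $|Q|/k$. Round its start up to the grid $u+(|Q|/k^2)\mathbb Z$, and use the result as the window. The start remains in $Q_L$. The window has length at least $d(Y)/\rho$, where $\rho=2/(1-1/k)^2$. The windows with a given home have at most $k^2$ distinct starts.

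*The plan.* For $x\in Q=[u,v]$, define a fork-join network $B(Q,x)$. If no job has its home at or below $Q$, it is a single signal. Otherwise, with $t$ the split point:

- For $x\le t$, it is $B(Q_L,x)$.
- For $t<x<v$, it is $B(Q_L,t)$ followed by $B(Q_R,x)$.
- For $x=v$, it is $B(Q_L,t)$ followed by $B(Q_R,v)$, in parallel with one branch for each start $a$ of a window with home $Q$. That branch is a fresh copy of $B(Q_L,a)$, followed by parallel runs of the jobs with home $Q$ and start $a$.

Induction gives three properties.

1. The latency of $B(Q,x)$ is at most $\rho(x-u)$.
2. It runs every job with home at or below $Q$ whose window ends by $x$.
3. If all jobs whose windows end by $u$ precede its source, then all its runs have their dependencies met.

For property 3, observe that a window ending in $(u,t]$ has its home at or below $Q_L$. By property 2, the sink of $B(Q_L,a)$ is therefore preceded by all jobs whose windows end by $a$.

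Thus $B([0,n],n)$ is a plan with slowdown $2+O(\varepsilon)$. Every home has length at least $1/8$, so the recursion has depth $O(k\log(kN))$. Each call makes at most $k^2+2$ further calls and adds at most $N$ runs of its own. The work is $(kN)^{O(k\log k)}$. ∎

### B.4 Proof of Theorem 4

Let $m\ge2$ be the least power of two with $m^K>n$, and put $g=K/\varepsilon$. For $1\le t\le n$, let $\omega(t)$ be the largest power of $m$ dividing $t$. Then $\sum_{t\le n}\omega(t)\le Kn$.

For each job $Y$, choose an integer $t\in(s_Y,e_Y]$ that maximizes $\omega(t)$.

- If $d(Y)\le\omega(t)/g$, use the window $[t-1,t]$.
- Otherwise, let $h$ be the largest power of two not exceeding $\max(1,\varepsilon d(Y))$. Round both ends of $[s_Y,e_Y]$ inward to multiples of $h$.

In the second case, $\varepsilon d(Y)<2h$ and the window has length at least $(1-2\varepsilon)d(Y)$. Hence
$$\mu(x)=\frac{x}{1-2\varepsilon}+\sum_{1\le t\le x}\frac{\omega(t)}{g}$$
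is a timetable, and $\mu(n)\le(1+O(\varepsilon))n$.

**Lemma 12.** *Let $S$ be a power of $m$ dividing $t$. The windows $[a,b]$ with $a<t\le b$ have $O_\varepsilon(\log K)$ distinct endpoints within distance $2S$ of $t$.*

*Proof.* Windows of the first kind contribute only $t-1$ and $t$. For a window of the second kind, $d(Y)>S/g$, and so $h>\varepsilon S/(2g)$. Its endpoints are multiples of $h$ within distance $2h/\varepsilon$ of $t$. There are $O(\log(g/\varepsilon))$ possible values $h\le S$, and each contributes $O(1/\varepsilon)$ points. All values $h>S$ together contribute only multiples of $S$, of which at most five are in range. ∎

*Part (a).* Take $K=\lceil\log_2n\rceil+1$, so that $m=2$. Apply Lemma 12 with $S=|D|/2$ to the endpoints and midpoint of each dyadic interval $D$. This gives $|X_D|=O_\varepsilon(\log\log N)$. Lemma 11 completes the proof.

*Part (b).* A ***block*** is a set $\{im^j,\dots,(i+1)m^j-1\}$. For $j\ge1$, it consists of $m$ sub-blocks.

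Define a binary tree of cells with root $\{0,\dots,m^K-1\}$. A cell $Q$ consisting of the first $i\ge2$ sub-blocks of a block splits in two. Its last sub-block is $Q_R$, and the remainder is $Q_L$. The leaves are single points, and the depth is at most $mK$.

Let $u=\min Q$. The ***ports*** of $Q$ are $u$ and all $b\in Q$ for which some window $[a,b]$ has $a<u$. Since $Q$ is a prefix of a block, Lemma 12 bounds the number of ports by some $\Pi=O_\varepsilon(\log K)$.

We define a procedure $\mathrm{Build}(Q,x)$ for $x\in Q$. It receives an event $p_b$ for each port $b\le x$, subject to two conditions:

- The event $p_u$ is preceded by all jobs whose windows end by $u$.
- Each $p_b$ is preceded by all jobs with a window $[a,b]$ where $a<u$.

It returns an event preceded by all jobs whose windows end by $x$.

If $Q=\{x\}$, return $p_x$. If $x\in Q_L$, return $\mathrm{Build}(Q_L,x)$. Calls on $Q_L$ always receive the appropriate events $p_b$. Otherwise, put $t=\min Q_R$ and proceed as follows.

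1. Create an event $q_b$ for each port $b\le x$ of $Q_R$. Add a signal $p_b\to q_b$ whenever $b$ is also a port of $Q$.
2. Call $\mathrm{Build}(Q_L,t-1)$ and add a signal from its result to $q_t$.
3. For each job with a window $[a,b]$ where $a\in Q_L$ and $t\le b\le x$, make a fresh call to $\mathrm{Build}(Q_L,a)$. Add a run of the job from its result to $q_b$.
4. Return $\mathrm{Build}(Q_R,x)$ with the inputs $q_b$.

Steps 1–3 establish both input conditions for step 4. By induction, each run in step 3 has its dependencies met. So calling the procedure on the root with $x=n$ and one initial event produces a plan.

Label each event $p_b$ or $q_b$ by $b$. The result of $\mathrm{Build}(Q,x)$ then has label $x$. An arc from label $a$ to label $b$ has duration at most $\mu(b)-\mu(a)$. The latency is therefore at most $\mu(n)$.

Assign to each call a quest holding its inputs, its new events and its result. Route each call in steps 2 and 3 through an intermediate quest. That quest holds the same inputs and new events, together with the result of the routed call. This gives context $2\Pi+1$.

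Each call makes at most $N+2$ further calls, so $W\le(N+2)^{mK+1}$. Since $m\le2n^{1/K}$, the work bound follows. ∎

## C Latency of Language Models

*Proof of Theorem 1.* For the upper bound, round the durations as in Appendix B.1, so that $n=O(N)$. Let $\omega(t)$ be the largest power of two dividing $t$. Give $Y$ the window $[t-1,t]$, where $t\in(s_Y,e_Y]$ maximizes $\omega(t)$.

The interval $(s_Y,e_Y]$ contains no multiple of $2\omega(t)$, so $d(Y)<2\omega(t)$. The window plan is flat with one slot. Its latency is at most $\sum_{t\le n}2\omega(t)=O(n\log n)$.

For the lower bound, define the length of a batch as the duration of its longest run. The batch lengths sum to at most $C$ times the latency.

For each $\ell\le n$, the plan has a path containing runs of $[0,\ell],[\ell,2\ell],\dots$. These runs have distinct heads, so at least $\lfloor n/\ell\rfloor$ batches have length at least $\ell$. The batch lengths therefore sum to at least
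$$\sum_{\ell\le n}\lfloor n/\ell\rfloor\ge n(\ln n-1).\qquad∎$$

## D Latency of Series-Parallel Extensions

We prove the lower bound in Theorem 6. Fix a series-parallel extension $<$ of $I_n$. Such an order contains no ***N***, that is, no four elements whose only comparabilities are $a<c$, $a<d$ and $b<d$ (Valdes et al., 1982).

Let $u_x$ be the unit job $[x-1,x]$. Let $\tau(x)$ be its finishing time, with $\tau(0)=0$. The ***shadow*** of a job $Y=[a,b]$ of length at least 2 is the set of $x$ for which $u_x$ is incomparable with $Y$. The unit jobs form a chain, so the shadow is a possibly empty set $\{\alpha+1,\dots,\alpha'\}$ with $a\le\alpha\le\alpha'\le b$. If $b<n$, then
$$\tau(\alpha'+1)-\tau(\alpha)\ge b-a.\tag{4}$$

Any two shadows are nested or disjoint. Otherwise there are jobs $Y,Y'$ and integers $x<y<z$ such that $x$ lies only in the shadow of $Y$, $y$ lies in both shadows, and $z$ lies only in that of $Y'$. Then $u_x<Y'$ and $Y<u_z$, and $Y'<Y$ is impossible. If $Y<Y'$, then $Y,Y',u_x,u_y$ form an N. If $Y$ and $Y'$ are incomparable, then $Y,Y',u_x,u_z$ form an N.

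Fix $2<\sigma<3$. Call an integer interval $[x,y]$ ***slow*** if $\tau(y)-\tau(x)\ge\sigma(y-x)$.

**Lemma 13.** *There is $L_1=L_1(\sigma)$ such that every integer interval $I\subseteq[0,n]$ of length $L\ge L_1$ contains a slow interval of length at least $L/1000$.*

*Proof.* Suppose not. Take a job of length $\ell\ge L/300$ inside $I$ that ends before the right endpoint of $I$. If necessary, extend the interval in (4) within $I$ to length $\lceil L/1000\rceil$. It is not slow, so
$$\sigma\max\bigl(\alpha'-\alpha+1,\ \lceil L/1000\rceil\bigr)>\ell.$$
For large $L$, this gives:

**(S)** Every set of $\ell\ge L/300$ consecutive integers in the interior of $I$ contains a shadow of size greater than $\ell/\sigma-1$.

Call a shadow ***$y$-minimal*** if it is inclusion-minimal among the shadows of size at least $y$. Distinct $y$-minimal shadows are disjoint. Let $\nu(y)$ count those that meet the middle third of $I$.

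For large $L$, disjointness gives $\nu(\lfloor L/30\rfloor)\le13$, while (S) gives $\nu(\lceil L/600\rceil)\ge60$. Hence $\nu(y)>\nu(y+1)$ for some $y$ with $L/600\le y<L/30$. By (S), each outer sixth of $I$ contains a $(y+1)$-minimal shadow.

A $y$-minimal shadow that meets a $(y+1)$-minimal shadow is contained in it. So among the shadows counted by $\nu(y)$, either one is disjoint from all $(y+1)$-minimal shadows, or two lie in the same one. In both cases, two consecutive $(y+1)$-minimal shadows inside $I$ span at least $3y$ integers.

Remove the first and last integers of this span. The remainder contains no shadow of size greater than $y$. By (S), $y>(3y-2)/\sigma-1$. This is false for large $L$, because $\sigma<3$. ∎

Start with $[0,n]$. In each round, use Lemma 13 to remove a slow interval from every remaining interval of length at least $L_1$. After $j$ rounds, the remaining length is at most $0.999^jn+2^jL_1$. For $j=\lfloor\frac12\log_2n\rfloor$, this is $o(n)$.

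The removed intervals have disjoint interiors, so the latency is at least $(\sigma-o(1))n$. Since $\sigma<3$ was arbitrary, Theorem 6 follows. ∎
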